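# Game of Bundles: Anonymous Reward Design for Players with Distinct Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiegelman, Keidar and Tennenholtz showed that temporary coin rewards can move better-responding miners between equilibria when every miner picks one coin from a common list. We show that anonymous reward design works in every finite game in which $n$ players of distinct weights choose sets of resources. A fixed schedule of $\binom n2+1$ resource rewards, each nonincreasing in the resource's load, leads every better-response learning from every start to any configuration of inclusion-maximal sets. The designer needs the weights and strategy sets, but only a bound on the payoffs. When the target is an equilibrium, the same schedule steers mean-based no-regret learners. No such design can guarantee fewer than $\binom{n-1}2+1$ rounds. In weighted congestion games with strictly increasing convex costs, flat subsidies revised after each step reach the same targets, in polynomially many steps if the costs are affine.

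## 1 Introduction

A miner need not choose a single coin. Merged mining lets one computation earn rewards on several chains [11], and hardware determines which combinations are available to whom. A flow in a network faces a similar choice: it picks a path and adds its weight to every link of that path. In both cases an outside party can attach money to a resource much more easily than to a named participant.

Spiegelman, Keidar and Tennenholtz [15] showed how powerful this can be. In their *Game of Coins*, miners of distinct powers each pick one coin, and each coin divides a pot in proportion to power. By enlarging pots for a while, a manipulator moves the miners from any equilibrium to any other, whatever improving steps they take. It then stops paying, and the change persists. Their proof uses the game's ordinal potential and the fact that every miner can mine every coin, and its bound on the number of rounds is exponential. They ask about speed and about asymmetric markets.

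Behind these questions is a broader one: can anonymous, temporary rewards select equilibria in general, or is this a feature of one simple game? Once players choose *bundles* of resources there may be no potential, and learning may cycle [6, 9]. Indeed, we show that pots alone no longer suffice.

Our first main result is that a slightly richer instrument suffices in every game. The manipulator may use a pot together with a per-unit fee, or a bonus that a coin pays while its load is within a quota. We assume that powers are distinct and that no target bundle is strictly contained in another bundle of the same miner. The second condition holds for every equilibrium of merged mining and for every choice of simple paths in a network. The underlying payoffs may be arbitrary, player-specific and unknown, apart from a bound on their range. The manipulator does not observe the miners' choices.

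Our second main result concerns the usual instrument of congestion pricing, a flat per-unit price on each resource. Under the same two assumptions, flat subsidies revised after each step control every weighted congestion game with strictly increasing convex costs. In a network with strictly increasing affine costs, a designer who knows the best equilibrium can thus install it in polynomially many steps and then withdraw all payments.

Our contributions, for miners of distinct powers, are these:

1. Pots suffice when each miner picks one coin from its own list, but fail for bundles (Section 3).
2. A fixed schedule of $\binom n2+1$ anonymous rewards forces any maximal configuration in any finite game. If the target is an equilibrium, it also steers mean-based learners (Section 4).
3. At least $\binom{n-1}2+1$ rounds are needed, already with two coins. Neither of our two assumptions can be dropped (Section 5).
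4. Flat subsidies revised after each step force any maximal configuration when costs are strictly increasing and convex, in polynomially many steps when they are affine (Section 6).

Some proofs appear in Appendices A–D.

### 1.1 Related work

From [15] we take the protocol and the idea of placing miners from heaviest to lightest, using a threshold between consecutive powers. There, a move can set off further moves, which are contained using the structure of the coin game. The new step in Section 4 is to park the lighter miners, one at a time, at their own best bundles under a common ranking. No further moves then arise, so no structure is needed.

Monderer and Tennenholtz [12] implement outcomes by promising payments to individual players. Zhang et al. [16] steer no-regret learners, also with player-specific payments. Huang et al. [10] study the cheapest sequence of rewards that moves best-responding players between equilibria. Balcan, Blum and Mansour [1] assume that some players follow advice. Our rewards depend only on resource loads, and nobody is assumed to obey.

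Permanent tolls in atomic congestion games are well studied. Fotakis and Spirakis [7] make the optimum the unique equilibrium in symmetric unweighted series-parallel networks. In general games, the taxes of [3, 14] guarantee an approximation of the optimum. We obtain an exact target by varying rewards over time. The target is part of our input, so the hardness results of [14] do not apply.

Mean-based learning was defined by Braverman et al. [2]. The idea of exploiting such learners by building up cumulative payoffs in phases comes from [2, 4].

## 2 Model

A *system* has a finite set $C$ of coins and miners $p_1,\dots,p_n$. Unless stated otherwise, their powers are distinct:
$$m_1>m_2>\dots>m_n>0 .$$
We put $m_0=2m_1$. Miner $p_i$ has a nonempty family $\mathcal B_i$ of subsets of $C$, called *bundles*, and $L=\sum_i|\mathcal B_i|$.

A *configuration* $s$ assigns a bundle $s.p_i\in\mathcal B_i$ to each miner. The *load* $M_c(s)$ is the total power of the miners whose bundles contain $c$. A bundle of $p_i$ is *maximal* if no other bundle in $\mathcal B_i$ contains it. A configuration is maximal if all its bundles are.

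A *base game* gives $p_i$ the payoff $m_i v_i(s)$. The functions $v_i$ are arbitrary, and $\Delta$ denotes a bound on all differences $|v_i(s)-v_i(s')|$. Two cases are of special interest.

- In the *Game of Bundles*, coin $c$ has a *pot* $F(c)>0$, and $v_i(s)=\sum_{c\in s.p_i}F(c)/M_c(s)$. The Game of Coins is the case in which every $\mathcal B_i$ consists of all singletons.
- In a *weighted congestion game*, $v_i(s)=-\sum_{c\in s.p_i}\ell_c(M_c(s))$ for cost functions $\ell_c$.

An *anonymous reward* $R$ consists of a nonincreasing function $R_c:(0,\infty)\to\mathbb R$ for each coin. Under $R$, the payoff of $p_i$ per unit of power is
$$v_i(s)+\sum_{c\in s.p_i}R_c(M_c(s)).$$

A *better-response step* is a change of bundle by one miner that strictly increases its payoff. A configuration with no such step is *stable*, or an *equilibrium*. A *learning* is a sequence of better-response steps that is infinite or ends in a stable configuration. Pots are positive, so every equilibrium of the Game of Bundles is maximal.

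In a *round*, the manipulator fixes a reward and waits for learning to converge. A design *forces* $s_f$ if, whichever steps the miners take, every round converges and the last one ends in $s_f$. If $s_f$ is an equilibrium of the base game, the miners stay there when the rewards are withdrawn.

## 3 Pots are not always enough

In this section the manipulator may only enlarge pots, as in [15]. Scaling all pots by one factor changes no incentive, so in effect it may choose any positive pots. This is enough for asymmetric markets without merged mining (Appendix A).

**Proposition 1.** *In a Game of Bundles with distinct powers in which all bundles are singletons, pots can force every configuration from every start.*

To show that a target cannot be forced, we look at the last step. From a given configuration, at most one step leads to $s_f$. This gives the following.

**Observation 1.** *Suppose that under every permitted reward, whenever a step into $s_f$ is a better response, some other step is a better response too. Then $s_f$ cannot be forced from any other configuration, even if rewards change after every step.*

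**Proposition 2.** *There is a Game of Bundles with three miners of distinct powers and two equilibria $s_0,s_f$ such that pots cannot force $s_f$ from $s_0$.*

*Proof.* The powers are $18,17,16$. There are six coins with unit pots, in pairs $D_i=\{c_i,c_i'\}$ for $i=1,2,3$. Miner $p_i$ may take $D_i$ or any three coins outside $D_i$.

The configuration $s_f=(D_1,D_2,D_3)$ is stable. Each miner earns $2$, and a deviation earns at most $3\cdot 18/34<2$. The configuration
$$s_0=(D_2\cup\{c_3\},\ D_1\cup\{c_3'\},\ D_1\cup\{c_2\})$$
is also stable. Each $p_i$ holds three best coins among the four outside $D_i$ and earns more than $1$, whereas $D_i$ would pay it less than $1$.

Now let $F$ be any positive pots, and write $F(D)$ for the total pot of a set $D$. Suppose that a step of $p_i$ into $s_f$ is a better response. Before the step, $p_i$ holds a pair $D_j$ and one coin of the third pair $D_l$, and $D_i$ is vacant. Put $X=F(D_i)$. Then $X>F(D_j)\,m_i/(m_i+m_j)$, so $p_j$ earns less than $Xm_j/m_i\le 9X/8$.

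If $F(D_l)\le X$, then $p_l$ improves by taking $D_i$ and a coin of $D_j$. Otherwise some coin of $D_l$ has a pot above $X/2$. By taking this coin and $D_i$, miner $p_j$ earns more than $X+\frac{16}{51}\cdot\frac X2>\frac{9X}8$. Observation 1 applies. ∎

## 4 Reward design: reaching any maximal configuration

We consider two kinds of anonymous reward.

- A *quota bonus* pays $R_c(x)=\beta_c>0$ if $x\le K_c$, and $0$ otherwise.
- A *pot with a fee* pays $R_c(x)=F_c/x-f_c$, where $F_c,f_c>0$.

**Theorem 1.** *Let the powers be distinct and let $s_f$ be maximal. There is a sequence of $\binom n2+1$ anonymous rewards, depending only on the system, $s_f$ and $\Delta$, that forces $s_f$ from every start in every base game with bound $\Delta$. The miners take at most $nL$ steps in total. The rewards can be chosen to be either*

*(a) quota bonuses with $\beta_c\le(\Delta+1)(|C|+1)L^2$, or*

*(b) pots with fees.*

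Suppose each miner's bundles all have the same size, as in the Game of Coins. Then adding one constant to every $R_c$ changes no incentive, so the fees in (b) can be replaced by nonnegative per-unit payments.

### 4.1 Reward design algorithm

The algorithm has $n$ stages, and stage $k$ places $p_k$. It uses a *ranking* $\succ_k$, which is a strict total order on each family $\mathcal B_i$. The top bundle of $\mathcal B_i$ is denoted $\mathrm{top}_k(i)$. We require that every $\mathrm{top}_k(i)$ be maximal and that
$$\mathrm{top}_k(k)=s_f.p_k .$$

A quota can exclude heavy miners from a coin while admitting light ones, but it cannot do the reverse. So before making room for $p_k$, we bring each lighter miner to its top bundle, where extra room does not tempt it. We do this from the lightest miner upward.

Each round has a set of *movers* and an *end configuration*.

**Stage 1** is a single round in which every miner is a mover. In its end configuration $p_i$ holds $\mathrm{top}_1(i)$. Its quotas are $K_c=\sum_i m_i$.

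**Stage $k\ge2$** has rounds $(k,j)$ for $j=n,n-1,\dots,k$, in this order. The only mover of round $(k,j)$ is $p_j$. The end configuration is
$$
s^{k,j}.p_i=\begin{cases}
s_f.p_i & i<k,\\
\mathrm{top}_{k-1}(i) & k\le i<j,\\
\mathrm{top}_k(i) & i\ge j.
\end{cases}
$$
The quotas leave exactly enough room for the mover:
$$K_c=m_j+\sum_{i\ne j:\ c\in s^{k,j}.p_i}m_i .$$

There are $1+\sum_{k=2}^n(n-k+1)=\binom n2+1$ rounds. Consecutive end configurations differ only in the bundle of the later round's mover, and the last one is $s_f$.

Let $\delta=\min_{1\le i\le n}(m_{i-1}-m_i)$. In each round of stage $k$ we post a reward with the following properties.

- **(R1)** $R_c(x)\ge\Delta+1$ for $m_n\le x\le K_c$.
- **(R2)** $R_c(x)\le0$ for $x\ge K_c+\delta$.
- **(R3)** Let $B\succ_kB'$. If $x_c\ge m_n$ for all $c$, and $x_c\le K_c$ for all $c\in B$, then
$$\sum_{c\in B}R_c(x_c)\ \ge\ \sum_{c\in B'}R_c(x_c)+\Delta+1 .$$

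**Lemma 1.** *If $s_f$ is maximal, rankings and rewards with these properties exist in both forms of Theorem 1.*

*Proof.* Fix $k$ and let $T=s_f.p_k$. By maximality, every other bundle of $p_k$ misses a coin of $T$.

(a) We break ties with random weights, in the spirit of [13]. Draw $\xi_c$ independently and uniformly from $\{1,\dots,L^2\}$. Give coin $c$ the score $z_c=\xi_c+|C|L^2$ if $c\in T$, and $z_c=\xi_c$ otherwise. Two different bundles have the same total score with probability at most $1/L^2$, and there are fewer than $L^2$ pairs. So we can fix scores with no ties, and rank bundles by total score.

Top bundles are maximal because scores are positive. Every bundle of $p_k$ other than $T$ scores at most $|T||C|L^2$, and $T$ scores more. Take $\beta_c=(\Delta+1)z_c$. Properties (R1) and (R2) are immediate. For (R3), $B$ receives its full score times $\Delta+1$, $B'$ receives at most its own score times $\Delta+1$, and the scores differ by at least $1$.

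(b) List the coins as $c_1,\dots,c_{|C|}$, with those of $T$ first. Let $B\succ_kB'$ if the first coin in their symmetric difference belongs to $B$. Top bundles are maximal, and $T$ is the top bundle of $p_k$. Put
$$\eta=\min_c\Big(\frac1{K_c}-\frac1{K_c+\delta}\Big),\qquad \Gamma=\frac1{m_n},\qquad \alpha_t=\frac{\Delta+1}{\eta}\Big(1+\frac\Gamma\eta\Big)^{|C|-t},$$
and let
$$R_{c_t}(x)=\alpha_t\Big(\frac1x-\frac1{K_{c_t}+\delta}\Big).$$
Within its quota, $c_t$ pays at least $\alpha_t\eta\ge\Delta+1$. This gives (R1), and (R2) is clear.

For (R3), the common coins cancel. The first differing coin $c_t$ pays $B$ at least $\alpha_t\eta$, and the other coins of $B\setminus B'$ pay positive amounts. Each coin $c_u\in B'\setminus B$ has $u>t$ and pays at most $\alpha_u\Gamma$. Summing the geometric series gives $\alpha_t\eta-\Gamma\sum_{u>t}\alpha_u=\Delta+1$. ∎

### 4.2 Proof of correctness

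The next lemma says that nothing a mover does can unsettle anybody else.

**Lemma 2.** *Consider a round of stage $k$ with end configuration $s$, and any miner $p_i$. Suppose that every non-mover other than $p_i$ holds its bundle in $s$. The movers may hold any bundles. Then:*

1. *The bundle $s.p_i$ pays $p_i$ at least $1$ more per unit than any other bundle.*
2. *If $p_i$ is a mover, it strictly prefers $B$ to $B'$ whenever $B\succ_kB'$.*

*Proof.* Let $x_c$ be $m_i$ plus the load of the other miners on $c$. Bundle $B$ gives $p_i$ the reward $\sum_{c\in B}R_c(x_c)$. Base payoffs differ by at most $\Delta$, so an advantage of $\Delta+1$ in reward suffices. There are three cases.

- *$p_i$ is a mover.* Then $x_c\le K_c$ for every coin, and $s.p_i=\mathrm{top}_k(i)$. Both claims follow from (R3).
- *$p_i$ is a non-mover lighter than the mover $p_j$.* Then $s.p_i=\mathrm{top}_k(i)$, and $x_c\le K_c$ for $c\in s.p_i$. Again (R3) applies.
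- *$p_i$ is a non-mover heavier than $p_j$.* For $c\in s.p_i$ we have $x_c\le K_c$, so $c$ pays at least $\Delta+1$. For $c\notin s.p_i$ we have $x_c\ge K_c-m_j+m_i\ge K_c+\delta$, so $c$ pays at most $0$. Since $s.p_i$ is maximal, every other bundle omits one of its coins. ∎

*Proof of Theorem 1.* At the start of each round, the non-movers hold their bundles in that round's end configuration. This is vacuous in the first round and follows by induction afterwards.

By Lemma 2, no non-mover ever takes a step during the round. Every step of a mover raises its bundle in $\succ_k$, and a mover is unstable until it reaches its top bundle. Hence the round converges to its end configuration, and the last round ends in $s_f$.

Miner $p_i$ is a mover at most once per stage, and then takes fewer than $|\mathcal B_i|$ steps. This gives at most $nL$ steps in all. ∎

### 4.3 Mean-based learners

Suppose now that the game is played for $N$ periods, with all miners choosing simultaneously. Let $\sigma_i^t(B)$ be the total per-unit payoff that $B$ would have given $p_i$ in periods $1,\dots,t$, against the others' actual choices.

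Following [2], the miners are *mean-based* if there is $\gamma=\gamma(N)\to0$ with the following property. Given the history, a bundle $B$ with
$$\sigma_i^{t-1}(B)<\max_{B'}\sigma_i^{t-1}(B')-\gamma N$$
is played in period $t$ with probability at most $\gamma$. Standard versions of multiplicative weights, follow-the-perturbed-leader and EXP3 are mean-based [2].

**Theorem 2.** *Let the powers be distinct, let $s_f$ be a maximal equilibrium of the base game, and let $\varepsilon\in(0,1)$. The rewards of Theorem 1 can be given fixed durations, totalling at most $\varepsilon N$ periods, so that the following holds as $N\to\infty$. With probability $1-o(1)$, mean-based miners play $s_f$ in all but $o(N)$ of the remaining, unpaid periods.*

The durations grow geometrically, so that each round outweighs the history before it. Lemma 2 keeps the non-movers in place while the mover's cumulative payoffs change order. The proof is in Appendix B.

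## 5 There is no substantially faster design

The number of rounds in Theorem 1 does not depend on the coins, the bundles or the payoffs. It is optimal up to an additive $n-1$, even if the manipulator knows the payoffs and observes every configuration.

**Theorem 3.** *For every $n\ge4$ there is a Game of Coins with two coins, $n$ miners of distinct powers, and equilibria $s_0,s_f$ with the following property. Every design that forces $s_f$ from $s_0$ with anonymous rewards uses at least $\binom{n-1}2+1$ rounds for some learning.*

Take distinct powers in $(1,1+1/n)$. The target coin $\tau_k$ of $p_k$ is $c_1$ for odd $k$ and $c_2$ for even $k$. This defines $s_f$, which is stable for the pots $F(c)=M_c(s_f)$.

Obtain $s_0$ from $s_f$ by exchanging $p_1$ and $p_2$, and put $e=m_1-m_2$. In $s_0$, a miner on $c_1$ earns more than $1$ per unit and would earn less than $1$ on $c_2$. A miner of power $w$ on $c_2$ gains by moving only if $(w-e)/F(c_1)<e/F(c_2)$. Since $F(c_1)\le m_1+F(c_2)\le2F(c_2)$, this would give $w<3e<1$. So $s_0$ is stable.

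To measure progress, let $k(s)$ be the least $k$ such that $p_k$ is not on $\tau_k$. Let $h(s)$ count the miners lighter than $p_{k(s)}$ that are on $\tau_{k(s)}$. Put $k(s_f)=n+1$ and $h(s_f)=0$. Define $\phi(s)=0$ if $k(s)=1$, and otherwise
$$\phi(s)=1+\sum_{i=2}^{k(s)-1}(n-i)+\max\{h(s)-1,0\}.$$
We prove the following in Appendix C.

**Lemma 3.** *For every configuration $s$ and every anonymous reward, some learning from $s$ converges to a configuration $s'$ with $\phi(s')\le\phi(s)+1$.*

*Proof of Theorem 3.* We have $\phi(s_0)=0$ and $\phi(s_f)=\binom{n-1}2+1$. Apply Lemma 3 in every round. ∎

Applied to $s_0$, Lemma 3 also shows that every anonymous reward leaves an equilibrium other than $s_f$. Miners who see the posted reward and coordinate on such an equilibrium in each period have no regret and never play $s_f$. So having no regret is not by itself enough for Theorem 2.

The assumptions of Theorem 1 are also needed (Appendix D).

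**Proposition 3.** *Anonymous rewards may be unable to force an equilibrium $s_f$ from another equilibrium if (a) two miners have equal power, or (b) $s_f$ is not maximal.*

## 6 Reward design with flat subsidies

The rewards of Section 4 depend on the load and are large enough to override the base game. In a congestion game with known costs, neither feature is needed, provided the manipulator can react after each step.

Let the costs $\ell_c:[0,\infty)\to[0,\infty)$ be strictly increasing. A *flat subsidy* is a constant reward $R_c\ge0$. In this section a miner evaluates a step at the posted subsidies, and the manipulator may revise them after the step. Let $d$ be the largest size of a bundle in $s_f$.

**Theorem 4.** *Consider a weighted congestion game with distinct powers and strictly increasing costs, and let $s_f$ be maximal. Flat subsidies, revised after each step and never exceeding $\ell_c(M_c+2m_1)$ at the current load $M_c$, lead from every start to $s_f$:*

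1. *within $n^2d$ activations in expectation, if each activation picks a uniformly random miner, who takes some better-response step if it has one;*
2. *for every order of better-response steps, if the costs are convex;*
3. *within $n^2d^2$ steps for every order, if the costs are affine.*

Again stage $k$ brings $p_k$ to $T=s_f.p_k$. We write the subsidy as $\ell_c(M_c)+y_c$ and call $y_c$ the *premium*. Coins outside $T$ have premium $0$. By moving from $B$ to $B'$, miner $p_i$ gains, per unit,
$$\sum_{c\in B'\setminus B}\Big(y_c-\big[\ell_c(M_c+m_i)-\ell_c(M_c)\big]\Big)-\sum_{c\in B\setminus B'}y_c . \tag{1}$$
So a miner's own effect on congestion acts as a switching cost that grows with its power.

**Observation 2.** *If $0\le y_c\le\ell_c(M_c+m_{k-1})-\ell_c(M_c)$ for all $c$, then $p_1,\dots,p_{k-1}$ have no better-response step.*

All premiums below satisfy this condition, which also gives the stated bound on the subsidies.

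*Proof of parts 1 and 2.* There are finitely many possible loads $x$. Choose $\epsilon>0$ such that, for all of them and all coins,
$$\epsilon\le\ell_c(x+m_{k-1})-\ell_c(x+m_k)\quad\text{and}\quad |C|\epsilon\le\ell_c(x+m_k)-\ell_c(x).$$
Let $g_c(x)=\ell_c(x+m_k)-\ell_c(x)+\epsilon$. Post $y_c=g_c(M_c)$ for $c\in T$ until $p_k$ holds $T$.

By (1), $p_k$ gains $\epsilon$ for each coin of $T$ that it joins, and loses more than $|C|\epsilon$ for each coin of $T$ that it leaves. Joining any other coin is a loss, and leaving one is free. So each of its better-response steps enlarges its intersection with $T$. By maximality, the step to $T$ is a better response until $p_k$ holds $T$. Thus the stage ends after at most $d$ activations of $p_k$. These take at most $nd$ activations in expectation, which proves part 1.

If the costs are convex, each $g_c$ is nondecreasing. Let
$$\Psi(s)=\sum_{c\in T}\int_0^{M_c(s)}g_c(x)\,dx .$$
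A step of $p_i$ from $B$ to $B'$ increases $\Psi$ by at least
$$m_i\Big(\sum_{c\in B'\setminus B}y_c-\sum_{c\in B\setminus B'}y_c\Big).$$
This is positive whenever (1) is. So the stage cannot continue forever. It cannot stop before $p_k$ holds $T$, since $p_k$ is unstable until then. ∎

*Proof of part 3.* Let $a_c>0$ be the slope of $\ell_c$. Write $a(B)$ and $y(B)$ for sums over $B$. The gain (1) becomes
$$y(B')-y(B)-m_i\,a(B'\setminus B),$$
which does not depend on the other miners. Start the stage with $y=0$, where every configuration is stable.

List $T$ as $c_1,c_2,\dots$ in order of nonincreasing slope. In phase $t$, raise $y_{c_t}$ from $0$ to $m_{k-1}a_{c_t}$ in increments of at most $m_na_{c_t}$. After each increment, hold the premiums fixed until the miners are stable. We claim that each miner takes at most $t$ steps in phase $t$.

Suppose that $p_i$ is stable at $B_0$ under $y$. Let an increment $\zeta$ produce $y'$, and let $p_i$ then step through $B_1,\dots,B_q$, with $q\ge1$. Summing its gains gives
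$$y'(B_q)-y'(B_0)>m_i\sum_{u=1}^q a(B_u\setminus B_{u-1}).$$
Stability under $y$ gives $y(B_q)-y(B_0)\le m_i\,a(B_q\setminus B_0)$. Subtracting,
$$\zeta\big(\mathbf 1[c_t\in B_q]-\mathbf 1[c_t\in B_0]\big)>m_i\Big(\sum_{u=1}^q a(B_u\setminus B_{u-1})-a(B_q\setminus B_0)\Big). \tag{2}$$

Every coin contributes a nonnegative amount to the right side. Hence $c_t\notin B_0$ and $c_t\in B_q$. It follows that $p_i$ responds to at most one increment of the phase.

A coin $c$ whose membership changes at least twice along the path contributes at least $m_ia_c$ to the right side of (2). For $c\in\{c_1,\dots,c_t\}$ this is at least $\zeta$, which is impossible. So $p_i$ joins each of these coins at most once. Every better-response step joins one of them, because no other coin has a positive premium. Therefore $q\le t$, as claimed.

After the last phase $p_k$ is stable at some bundle $B$. Moving to $T$ would gain it $(m_{k-1}-m_k)\,a(T\setminus B)$. So $T\subseteq B$, and $B=T$ by maximality. The $n$ stages take at most $n^2d(d+1)/2\le n^2d^2$ steps. ∎

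An increment that provokes no step can be merged with the next one. The number of revisions is therefore polynomial as well.

## 7 Discussion

Differences in size are enough to let anonymous rewards address players individually. Given distinct weights and a maximal target, Theorem 1 needs no potential, no symmetry and no knowledge of preferences beyond their range. This is a risk for markets that rely on equilibrium behavior, and a tool for a designer who wants a better equilibrium without permanent tolls.

The designs have limitations. They use the exact powers, they move light miners several times before placing them, and the amounts in Theorem 1(b) are exponential in $|C|$. We have not tried to minimize the total payment.

Two questions remain open here. The first is whether flat subsidies suffice for affine costs when they may change only after learning converges. The second concerns equal powers. Proposition 3 rules out forcing every configuration, but we do not know whether every feasible vector of loads can be forced for arbitrary bundles.

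## Appendix A. Pots in asymmetric markets

**Proposition 1** (restated). *In a Game of Bundles with distinct powers in which all bundles are singletons, pots can force every configuration from every start.*

*Proof.* We use the standard lexicographic potential [5, 15]. The sorted vector of the ratios $F(c)/M_c$, with $\infty$ for unused coins, increases lexicographically at every better-response step. Restricting the available coins only removes steps. So learning converges and never repeats a vector of loads.

Suppose that $p_1,\dots,p_{k-1}$ are in place in the current configuration $s$, and that $p_k$ is not on its target coin $b$. Post the pots
$$F'(b)=M_b(s)+m_{k-1},\qquad F'(c)=M_c(s)\ \text{ for the other used coins},$$
and give each remaining coin the pot $m_n/2$.

Every miner starts with at least $1$ per unit. A better-response step leaves its destination paying more than $1$ per unit. So $M_c\le F'(c)$ holds throughout the round, and the remaining coins stay unused. The slacks $F'(c)-M_c$ of $b$ and the initially used coins are nonnegative and sum to $m_{k-1}$. A miner of power at least $m_{k-1}$ would therefore earn at most $1$ per unit after moving, so it never moves.

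At least one step occurs, because $p_k$ can improve by moving to $b$. The final loads thus differ from the initial ones, and only the load of $b$ can have grown. So each such round strictly increases $M_b$. After finitely many rounds $p_k$ is on $b$, and we continue with $k+1$. ∎

## Appendix B. Mean-based learners: proof of Theorem 2

Number the rounds $1,\dots,\rho$, with end configurations $s^1,\dots,s^\rho=s_f$. Let the integer $D\ge1$ bound the difference between the per-unit payoffs of any two bundles of a miner in any period, paid or unpaid. Put
$$Q=4(D+1),\qquad t_0=0,\qquad t_1=\lfloor\varepsilon N/Q^{\rho-1}\rfloor,\qquad t_j=Qt_{j-1}\ \ (j\ge2).$$
Post the $j$th reward in periods $t_{j-1}+1,\dots,t_j$.

Call a period *faulty* if some miner plays a bundle whose cumulative payoff trails its best by more than $\gamma N$. The expected number of faulty periods is at most $L\gamma N$. By Markov's inequality, with probability at least $1-L\sqrt\gamma$ there are at most $E=\sqrt\gamma N$ of them. Assume this event, and take $N$ so large that $(D+1)E+\gamma N<t_1/4$.

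During round $j$, define the *lead* of $p_i$ at time $t$ as
$$\min_{B\ne s^j.p_i}\big(\sigma_i^t(s^j.p_i)-\sigma_i^t(B)\big).$$
We show by induction that every lead is at least $t_j/2$ at time $t_j$.

Round 1 has no non-movers. In a later round, each non-mover starts with a lead of at least $t_{j-1}/2\ge t_1/2$. While all non-movers have leads above $\gamma N$, they play their bundles in $s^j$ in every non-faulty period. By Lemma 2, such a period raises every lead, including those of the movers, by at least $1$. A faulty period lowers a lead by at most $D$. Since $t_1/2-DE>\gamma N$, the non-movers' leads stay above $\gamma N$ throughout the round.

Every lead starts the round at $-Dt_{j-1}$ or more. It therefore ends the round at no less than
$$-Dt_{j-1}+(t_j-t_{j-1})-(D+1)E\ \ge\ t_j/2 .$$

After time $t_\rho\le\varepsilon N$, continue to measure leads with respect to $s_f$. While they all exceed $\gamma N$, the miners play $s_f$ in every non-faulty period. Such a period lowers no lead, because $s_f$ is an equilibrium. Hence all leads remain at least $t_\rho/2-DE>\gamma N$, and $s_f$ is played in all but $E=o(N)$ of the remaining periods. ∎

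## Appendix C. The lower bound: proof of Lemma 3

**Lemma 3** (restated). *For every configuration $s$ and every anonymous reward, some learning from $s$ converges to a configuration $s'$ with $\phi(s')\le\phi(s)+1$.*

*Proof.* We may assume that some miner can improve by moving from a coin $c$ to the other coin $c'$. Let $r$ and $r'$ be the total per-unit payoffs of $c$ and $c'$ as functions of their loads. Both are nonincreasing. So if a miner can improve, every lighter miner on the same coin can too. Also, any two miners together outweigh any single miner.

We give priority to light miners, a familiar way to slow down selfish load balancing [5, 8]. A *sweep* moves the lightest miner of $c$ to $c'$, and repeats this for as long as it is a better response. We call these *forward* steps. Then, if some miner on $c'$ can improve, the lightest miner of $c'$ *returns* to $c$.

*A returning miner is lighter than the last forward mover, and a sweep ends in a stable configuration.* To see this, let the last forward mover have power $w$, and let $X,Y$ be the loads of $c,c'$ just before its step. If a miner of power $w'$ returns, then
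$$r(X-w+w')>r'(Y+w)>r(X),$$
so $w'<w$. By the same argument, a further step to $c'$ would need a miner on $c$ lighter than $w'$, and there is none. A further step to $c$, by a miner of power $w''$, would need
$$r(X-w+w'+w'')>r'(Y+w-w')\ge r'(Y+w)>r(X).$$
This gives $w'+w''<w$, which is impossible.

Write $k=k(s)$. By the definition of $\phi$, if $k(s')<k$ then $\phi(s')\le\phi(s)$. Likewise, $\phi$ is largest at $s_f$. If $k\ge n-1$, then $\phi(s)\ge\phi(s_f)-1$ and the sweep suffices. Assume $k\le n-2$, and consider four cases. In the first three, $s'$ is the result of the sweep.

*Case 1: $k=1$.* If $p_1$ does not move, then $\phi(s')=0$. Otherwise it is the last forward mover. All miners are then on $\tau_1$, and only $p_n$ may return. So $k(s')=2$ and $h(s')\le1$, which gives $\phi(s')=1$.

*Case 2: $k\ge2$, and the sweep has exactly one forward step, by $p_j$.*

- If $j<k$, then $k(s')=j<k$.
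- If $j>k$, then $k(s')=k$ and $h(s')\le h(s)+1$.
- If $j=k$, all lighter miners were already on $\tau_k$, so $h(s)=n-k$. Only $p_n$ may return, so $k(s')=k+1$ and $h(s')\le1$. Hence $\phi(s')=\phi(s)+1$.

*Case 3: $k\ge2$, there are at least two forward steps, and none of $p_1,\dots,p_{k-1}$ is on $c$.* Since $\tau_1\ne\tau_2$, we have $k=2$, and both $p_1$ and $p_2$ are on $c'$. Neither moves, and the number of miners on $c=\tau_2$ decreases. So $\phi(s')\le\phi(s)$.

*Case 4: there are at least two forward steps, and the heaviest miner $p_j$ on $c$ has $j<k$.* Here we use a different learning. Let $X,Y$ be the loads in $s$, and let $w,w'$ be the powers of the first two forward movers of the sweep. Since $m_j<w+w'$,
$$r'(Y+m_j)\ge r'(Y+w+w')>r(X-w)\ge r(X).$$
So $p_j$ can improve by moving to $c'$, and we let it move first. After this step no miner on $c'$ can improve. Indeed, for any power $w''$ we have $X-m_j+w''>X-w$, and therefore
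$$r(X-m_j+w'')\le r(X-w)<r'(Y+m_j).$$
The configuration is thus stable, or a sweep from $c$ to $c'$ makes it stable. Miner $p_j$ is heavier than every forward mover of that sweep, so it does not return. Hence $k(s')\le j<k$. ∎

## Appendix D. The assumptions: proof of Proposition 3

(a) Take two miners of power $1$ in a Game of Bundles with coins $c_1,c_2,c_3,c_4$ and pots $4,4,1,2$. Let
$$\mathcal B_1=\{\{c_1\},\{c_2\}\},\qquad \mathcal B_2=\{\{c_1,c_3\},\{c_2,c_3\},\{c_2,c_4\}\}.$$
Both $s_f=(\{c_2\},\{c_1,c_3\})$ and $(\{c_1\},\{c_2,c_4\})$ are maximal equilibria. Three steps lead into $s_f$.

- From $(\{c_1\},\{c_1,c_3\})$, miner $p_1$ replaces $c_1$ by $c_2$. Miner $p_2$ gains equally from the same replacement.
- From $(\{c_2\},\{c_2,c_3\})$, miner $p_2$ replaces $c_2$ by $c_1$. Miner $p_1$ gains equally from the same replacement.
- From $(\{c_2\},\{c_2,c_4\})$, miner $p_2$ replaces both of its coins. Its gain is the sum of two gains: that of $p_1$ from replacing $c_2$ by $c_1$, and its own from replacing $c_4$ by $c_3$. If the sum is positive, so is one of the terms.

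These statements hold under every anonymous reward, so Observation 1 applies.

(b) Take one coin $c$, two miners with $m_1>m_2$ and bundles $\emptyset,\{c\}$, and zero base payoffs. Every configuration is an equilibrium. Let $s_f=(\{c\},\emptyset)$. If $p_1$ gains by joining the empty coin, so does $p_2$, because $R_c$ is nonincreasing. If $p_2$ gains by leaving the shared coin, so does $p_1$. Observation 1 applies again. ∎
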